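# How Many Value Functions Does a Frozen LLM Need? A Round Hierarchy and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frozen large language model (LLM) can be aligned by sampling continuations from it and selecting among them with learned value functions. The Iterative Reweight-then-Optimize (IRO) method of Zhang et al. (2025) learns these functions over several rounds, on the premise that iteration achieves what one-shot guidance cannot. We prove this premise in a general regression-oracle model, and we determine how much each round is worth.

First, rounds form a strict hierarchy. For every fixed $T$, there are tasks of horizon $H$ that IRO solves with $T+1$ value functions and $O(H\log H)$ samples per response. On the same tasks, every $T$-round method needs $\Omega(2^{H/(3T+1)})$ calls per training label or per response. This lower bound allows arbitrary regression targets, arbitrary search procedures and arbitrarily small regression error.

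Second, we give matching upper and lower bounds that relate rounds, label cost, regression accuracy and test-time cost. To compete with policies for which Best-of-$N$ needs about $C$ samples, the optimal budget after $T$ rounds is $\tilde\Theta(C^{1/(2T+1)})$ at inverse-polynomial accuracy. It is $\tilde\Theta(C^{1/(T+1)})$ at coarse accuracy and $\tilde\Theta(C^{1/(3T+1)})$ at unlimited accuracy.

## 1 Introduction

Test-time alignment improves an LLM without changing its weights. The simplest method, Best-of-$N$ (BoN), samples complete responses and keeps the one that a reward model prefers. To compete with a policy whose density relative to the base model is at most $C$, it needs about $C$ samples, and $C$ is typically exponential in the response length. Value-guided methods score partial responses and can be exponentially cheaper (Yang and Klein, 2021; Mudgal et al., 2024; Rohatgi et al., 2025).

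Zhang et al. (2025) proposed to iterate value guidance. Their method, IRO, fits each new value function to responses generated under the earlier ones. They observe gains over two or three rounds and support the method with two analyses. One treats the reweighted policy as though it could be sampled at no cost. The other shows an exponential saving over BoN, assuming that the learned functions already approximate the optimal value function. Neither shows that iteration is needed, or what a few rounds achieve at a given sampling budget.

In fact, there is reason to doubt that iteration is needed. For a binary reward, the policy proportional to $\pi_{\rm base}(a|s)V^{\pi_{\rm base}}([s,a])$ is already optimal, and it uses only one value function. The observed gains might therefore only repair estimation error, and vanish with more data or a better regression target.

**Research Question and Contributions.** We study the following question.

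> With sampling access to a frozen LLM and $T$ rounds of value regression, what is the smallest achievable test-time cost?

**(1) Each additional round can save an exponential factor (Theorem 1).** We construct tasks that IRO solves in $T+1$ rounds with $O(\log H)$ candidates per step, and that no $T$-round method solves with a subexponential budget. More accurate regression does not remove the gap. Neither do more value heads, different targets or backtracking.

**(2) We determine the worst-case value of a round (Theorem 2).** Suppose a training label may use $L$ calls, a response may use $W$ calls, and regression has accuracy $\eta$. Up to lower-order factors, the largest $C$ that $T$ rounds can handle is $W\Gamma^T$, where

$$\Gamma=L\cdot\min\{W,1/\eta\}\cdot\min\{L,\log_2(1/\eta)\}.\tag{1}$$

**(3) We give an algorithm that attains this limit.** With $L=W$ and inverse-polynomial accuracy, one, two and three rounds reduce the cost $C$ of BoN to about $C^{1/3}$, $C^{1/5}$ and $C^{1/7}$. Ordinary least squares suffices in this regime (Proposition 2).

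The obstruction behind the lower bounds is that a prefix can have high value for two different reasons. It may begin a long chain of likely actions, which a guided decoder follows cheaply. Or it may have a single very unlikely continuation, which the decoder cannot afford to sample. We build prefixes of the two kinds that no label of bounded cost can tell apart, and we nest them so that each round exposes only one layer. Appendix A discusses related work and the origins of our techniques.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Preliminaries

**The Generation Model.** A response to a random prompt $x$ consists of $H$ actions from a finite set. An action is a token or a chunk of tokens, and it is indivisible. A state is a prefix $s=[x,a_{1:h}]$. Its length is $|s|=h$, and it is *complete* if $h=H$. We write $u\preceq s$ if $u$ is a prefix of $s$, and $\pi(s)$ for the probability that a policy $\pi$ generates $s$ from its prompt.

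An *instance* consists of a prompt distribution, a base policy $\pi_{\rm base}$ and a reward $r\in[0,1]$ on complete states. The expected reward of $\pi$ is $J(\pi)$.

**The Benchmark.** For $B,C\ge1$, let $\Pi(B,C)$ be the set of policies satisfying

$$\pi(a|s)\le B\,\pi_{\rm base}(a|s)\quad\text{and}\quad\pi(s)\le C\,\pi_{\rm base}(s)\qquad\text{for all }s,a.$$

Let $J^*(B,C)=\sup_{\pi\in\Pi(B,C)}J(\pi)$. The parameter $C$ is the concentrability coefficient of Zhang et al. (2025). We are interested in small $B$ and exponentially large $C$.

### 2.2 Schemes That Learn a Sequence of Value Functions

**Procedures.** A *procedure* is a randomized algorithm with unlimited computation. Initially it *holds* its input state and all prefixes of that state. In one *call* it does one of the following:

- It samples $a\sim\pi_{\rm base}(\cdot|u)$ at a held state $u$, after which it also holds $[u,a]$.
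- It queries the reward of a held complete state.
- It queries a previously trained value function at a held state.

A procedure may read all the text it holds. A *decoder* is a procedure that receives a prompt and outputs a complete state that it holds. BoN, beam search, particle filters and Monte Carlo tree search are all decoders.

**Definition 1.** A *$(T,L,W)$-scheme with $D$ heads* consists of procedures $\mathcal L_1,\dots,\mathcal L_T$, called *labelers*, and a decoder. The labeler $\mathcal L_t$ makes at most $L$ calls, may query $\hat V_1,\dots,\hat V_{t-1}$, and outputs a label in $[0,1]^D$. The decoder makes at most $W$ calls and may query $\hat V_1,\dots,\hat V_T$. These functions form an *$\eta$-accurate run* if

$$\big\|\hat V_t(s)-\mathbb E[\mathcal L_t(s)]\big\|_\infty\le\eta\qquad\text{for all }t\text{ and }s.$$

The *guaranteed reward* at accuracy $\eta$ is the infimum, over such runs, of the decoder's expected reward.

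**IRO as a Scheme.** For our positive result on IRO, we use beam width one and the softmax selection rule studied by Zhang et al. (2025). At a state $s$, the policy $\hat\pi_t$ draws $U$ candidates from $\pi_{\rm base}(\cdot|s)$. It selects a candidate $a$ with probability proportional to

$$\exp\Big(\beta^{-1}\sum_{t'\le t}\hat V_{t'}([s,a])\Big).$$

Thus $\hat\pi_0=\pi_{\rm base}$. The labeler $\mathcal L_t$ completes its input with $\hat\pi_{t-1}$ and returns the reward.

The next proposition shows that our benchmark includes arbitrary search, and that our labelers include regression on beam-search outputs.

**Proposition 1.** *Let a decoder make at most $n$ calls, and let its output $Y$ have law $\pi$.*

*(a) If $\pi(s)\le C\pi_{\rm base}(s)$ for all $s$, then $J(\pi)\le J^*(n/\epsilon,C)+\epsilon$ for every $\epsilon\in(0,1)$. This holds even if the decoder knows the whole instance.*

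*(b) Let $V(s)=\mathbb E[r(Y)\mid s\preceq Y]$. There is a two-head labeler with at most $n+1$ calls, any $\eta$-accurate estimate of whose mean yields a function $\hat V$ with $\sum_{|s|=h}\pi(s)|\hat V(s)-V(s)|\le4\eta n^h$ for every prompt and every $h$.*

The function $V$ in part (b) is the population minimizer of the IRO training loss. Our lower bounds hold for every $\eta>0$, so they also cover IRO with any beam width.

## 3 The Proposed Algorithm

Our algorithm, *Iterated Reachability Regression* (IRR), grows a set of states from which a high reward can be reached cheaply.

**Random Continuations.** A *draw from $s$* picks $i$ uniformly from $\{0,\dots,H\}$ and appends $\min\{i,H-|s|\}$ actions sampled from $\pi_{\rm base}$. Let $\mathcal K(s,\cdot)$ be its law and $\mathcal Kf(s)$ the mean of $f$ under this law. Let $\mathrm{hit}_S(s)$ be the probability that a base completion of $s$ visits the set $S$, counting $s$ itself. Then

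$$\mathrm{hit}_S(s)/(H+1)\le\mathcal K(s,S)\le\mathrm{hit}_S(s).\tag{2}$$

**Gates.** A *gate of gain $\gamma$* is a function $G:[0,1]\to[0,1]$ such that $G(p)\le2\gamma p$ for all $p$, and $G(p)\ge1/2$ for $p\ge2/\gamma$. The basic example is the *search gate* $G(p)=1-(1-p)^n$, which has gain $n$.

For an integer $q$, let $\mathrm{Maj}(p)=\Pr[\mathrm{Bin}(q,p)\ge q/2]$. By symmetry and the bound $\mathrm{Maj}(p)\le2^qp^{q/2}$,

$$\mathrm{Maj}(p)\ge\tfrac12\ \text{ for }p\ge\tfrac12,\qquad\mathrm{Maj}(p)\le2^{-q}\ \text{ for }p\le\tfrac1{16}.\tag{3}$$

Fix gates $G_1,\dots,G_I$ with gains $\gamma_1,\dots,\gamma_I$, and a further parameter $\gamma_{I+1}$. Let $\Lambda=\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$. Each reward level $\lambda\in\Lambda$ has its own heads, and we omit $\lambda$ from the notation.

> **Algorithm 1: Training.** Let $S_0$ be the set of complete states with reward at least $\lambda$. For $t=1,\dots,T$:
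>
> 1. Put $f_{t,0}=\mathbf 1_{S_{t-1}}$. For $i=1,\dots,I$, put $\psi_{t,i}=G_i(\mathcal Kf_{t,i-1})$ and $f_{t,i}=\mathrm{Maj}(\psi_{t,i})$. Put $\psi_{t,I+1}=\mathcal Kf_{t,I}$.
> 2. In one round of regression, fit estimates $\hat\psi_{t,1},\dots,\hat\psi_{t,I+1}$.
> 3. Put $S_t=\{s:\hat\psi_{t,I+1}(s)\ge1/\gamma_{I+1}\}$.

> **Algorithm 2: Guided generation.** For each $\lambda\in\Lambda$, start at $s=x$.
>
> 1. For $t=T,\dots,1$, and within each $t$ for $i=I+1,\dots,1$: make $N$ draws from $s$, and replace $s$ by the draw with the largest $\hat\psi_{t,i}$.
> 2. Sample $N$ completions of $s$.
>
> Return the completion with the highest reward over all levels.

**Labels.** With search gates, every target has an unbiased one-bit label:

- A bit for $f_{t,0}$ costs one query.
- A bit for $\psi_{t,i}(s)$ is the OR of independent bits for $f_{t,i-1}$ at $n$ independent draws from $s$.
- A bit for $f_{t,i}(s)$ records whether at least half of $q$ independent bits for $\psi_{t,i}(s)$ equal one.
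- A bit for $\psi_{t,I+1}(s)$ is a bit for $f_{t,I}$ at one draw from $s$.

**Remark 3.1.** *Basic IRR* has one search gate, with $\gamma_1=\gamma_2=n$. Its first head predicts whether a search of size $n$ reaches $S_{t-1}$. Its second head predicts whether one random continuation leads to a state where that search usually succeeds. This second probability is useful even when it is as small as $1/n$, because the decoder can afford $n$ attempts. Each round therefore gains a factor of about $n^2$. The decoder's first step gains one more factor of $n$, for a total of $n^{2T+1}$.

## 4 Theoretical Analysis

### 4.1 A Hierarchy of Rounds

**Theorem 1.** *Let $T\ge1$ and $W\ge\max\{4,T^2\}$ be integers. There are a horizon*

$$H\le(3T+1)\log_2W+11(T+1),$$

*a temperature $\beta$ and a number $\eta_0=2^{-O(H)}$ with the following property. For every $\eta\in(0,\eta_0]$ and every $D$, there are a base policy and a family of binary rewards such that, at accuracy $\eta$:*

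*(i) IRO with $T+1$ rounds and $U=\lceil\log_2(80H)\rceil$ has guaranteed reward at least $0.9$ on every member of the family.*

*(ii) Every $(T,W,W)$-scheme with $D$ heads has guaranteed reward at most $0.1$ on some member, even if the scheme knows the base policy and the family.*

*Each action can be written with $O(H+\log(1/\eta)+\log\log(4D))$ bits.*

In part (i), a label or a response costs $O(H\log H)$ samples and $O(TH\log H)$ value queries. In part (ii), the budget is $W\ge2^{H/(3T+1)-6}$. The case $T=1$ separates two rounds of IRO from all one-shot guidance.

**Remark 4.1.** An exponential separation requires exponentially fine accuracy in part (i). Otherwise the decoder could replace the last value function by an average of polynomially many fresh labels.

### 4.2 Cost and Sample Efficiency Compared with BoN

**Theorem 2.** *Let $T\ge0$ and $L,W,\kappa\ge1$ be integers with $W\ge2$ and $L\le W^\kappa$. Let $\eta\in(0,1/2]$, and define $\Gamma$ by (1).*

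*(a) Let $\epsilon\in(0,1/4]$ and $\Phi=100\kappa(T+1)(H+1)B\log_2(LW)/\epsilon$. Suppose that $\min\{L,W,1/\eta\}\ge\Phi^4$ and*

$$C\le W\,\Gamma^T\big/\,\Phi^{25\kappa(T+1)}.$$

*With suitable gates, IRR is a $(T,L,W)$-scheme with $O(\kappa/\epsilon)$ heads. On every instance of horizon $H$, its guaranteed reward at accuracy $\eta$ is at least $J^*(B,C)-3\epsilon$.*

*(b) Suppose that*

$$C\ge80\,W\,(5280\,\kappa\,\Gamma)^T.$$

*For every $D$, there is a base policy of horizon at most $\log_2C$ with the following property. For every $(T,L,W)$-scheme with $D$ heads, some binary reward has $J^*(2,C)=1$, while the scheme's guaranteed reward at accuracy $\eta$ is at most $0.1$.*

Appending deterministic actions does not affect the proof of part (b), so that part also holds for longer horizons. Substituting $L=W$ gives the following.

**Corollary 1.** *Fix $T$, $B\ge2$ and $\epsilon\le1/4$, and let $\log_2C\le H\le\mathrm{polylog}\,C$. The smallest $W$ for which a $(T,W,W)$-scheme guarantees $J^*(B,C)-3\epsilon$ on all instances is as follows.*

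| Regression accuracy | Optimal budget |
|---|---|
| $\eta=(\log C)^{-c}$ for a large constant $c$ | $\tilde\Theta(C^{1/(T+1)})$ |
| $C^{-O(1)}\le\eta\le C^{-1/(2T+1)}$ | $\tilde\Theta(C^{1/(2T+1)})$ |
| $0<\eta\le2^{-C^{1/(3T+1)}}$ | $\tilde\Theta(C^{1/(3T+1)})$ |

Theorem 2 also allows $T$ to grow. Take $C=2^H$, $L=W=H^c$ for a large constant $c$, and any $\eta\le1/W$. Then $\Theta(H/\log H)$ rounds are necessary and sufficient.

The middle row of the table does not depend on a uniformly accurate oracle. It is attained by least squares, under a realizability assumption like that of Zhang et al. (2025).

**Proposition 2.** *Let $T\ge1$ and $\epsilon\le1/4$. Fit each head of basic IRR by least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions that contains every target that arises. In each round use $m$ fresh inputs, each a draw from a random prompt. For suitable parameters, labels and responses cost $\tilde O(T^2H^2B\,C^{1/(2T+1)}/\epsilon^2)$ calls. Moreover,*

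$$m=C^{1+\frac1{2T+1}}\,\big(THB\log_2(2C)/\epsilon\big)^{O(T)}\,\ln(2|\mathcal F|/\delta_0)$$

*inputs suffice for expected reward at least $J^*(B,C)-4\epsilon$, with probability at least $1-\delta_0$ over training.*

**Remark 4.2 (Scope).** The lower bounds concern methods that learn by regression and generate by sampling and selection. They require an action set much larger than the budget, which is the setting that motivates candidate sampling in IRO. If all actions can be enumerated, one exact value function suffices for binary rewards. The savings in our upper bounds are per label and per response. The number of training examples remains at least linear in $C$, as it does in Theorem 1 of Zhang et al. (2025).

## 5 Conclusion

Iteration is a separate resource in the alignment of frozen LLMs. One additional round of IRO can outperform every method with fewer rounds by an exponential factor, however accurately that method is trained. In the worst case, each round multiplies the attainable concentrability by the factor $\Gamma$ in (1), and IRR attains this factor. The exponents $1/3,1/5,1/7,\dots$ show that the first few rounds give the largest savings, although polynomial cost on all instances takes a nearly linear number of rounds.

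## A Related Work

### A.1 Theory of Test-time Alignment

Huang et al. (2025) and Foster et al. (2025) identify coverage as the quantity that governs sampling cost. Foster et al. also obtain efficient multi-turn learning under a linearity assumption.

Rohatgi et al. (2025) and Zhu and Lu (2026) study sampling from a reward-tilted distribution with a given approximate value function. Their costs depend on one-step density or value ratios. These ratios can be enormous even when some high-reward policy is cheap to sample.

Our access model follows the rewinding model of Azarmehr et al. (2026a). Azarmehr et al. (2026b) find the optimal decoder in that model when the optimal hitting times are supplied. Their lower bound for guided search, like that of Zhu and Lu, rests on errors in a supplied guide. Ours concerns which guides can be learned in $T$ rounds, and it persists as the error tends to zero.

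### A.2 Adaptivity and Regression Oracles

Johnson et al. (2023) prove that sample-efficient linear RL needs a dimension-dependent number of batches. Golowich et al. (2024) prove limits on regression oracles for exploration. We know of no earlier hierarchy or tight trade-off for rounds of value learning with a frozen sampler.

### A.3 Origins of the Techniques

IRR combines backward policy construction (Bagnell et al., 2003) with multilevel splitting (Kahn and Harris, 1951). Scoring a prefix by the outcome of BoN from that prefix also appears in Li et al. (2026).

The alternating layers of our hard instance are inspired by round hierarchies for interactive proofs (Aiello et al., 1990). Lemma 5 is a form of the known duality between polynomial approximation of OR and bounded indistinguishability (Nisan and Szegedy, 1994; Bogdanov et al., 2016; Bogdanov and Williamson, 2017). Wu and Yang (2019) similarly pair Chebyshev estimators with moment matching.

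## B Proofs of the Upper Bounds

### B.1 Performance of IRR

**Lemma 1.** *Let $\epsilon\le1/4$, $k=T(I+1)+1$ and $\gamma_0=4(H+1)kB/\epsilon$. Suppose that $\gamma_0\le\gamma_i\le\bar\gamma$ for $1\le i\le I+1$, and that*

$$\frac{\bar\gamma}{\gamma_0}\prod_{i=1}^{I+1}\Big(\frac{\gamma_i}{\gamma_0}\Big)^T\ge C,\qquad2^q>128\bar\gamma,\qquad N\ge128\bar\gamma\ln(k/\epsilon).\tag{4}$$

*If $|\hat\psi_{t,i}-\psi_{t,i}|\le1/(2\gamma_{I+1})$ everywhere, then Algorithm 2 has expected reward at least $J^*(B,C)-3\epsilon$.*

*Proof.* Fix $\pi\in\Pi(B,C)$ and a prompt $x$. Let $\lambda\in\Lambda$ be the largest level with $\Pr_\pi[r\ge\lambda\mid x]>\epsilon$. Then $\mathbb E_\pi[r\mid x]\le\lambda+2\epsilon$. It suffices to show that the decoder finds a reward of at least $\lambda$ with probability at least $1-\epsilon$.

**The prompt is within reach of $S_T$.** Define sets $R_0,\dots,R_k$ in the following order. First take $S_0$. Then, for $t=1,\dots,T$, take

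$$\{\psi_{t,1}\ge1/2\},\ \dots,\ \{\psi_{t,I}\ge1/2\},\ S_t,$$

and assign them the gains $\gamma_1,\dots,\gamma_{I+1}$. Finally take $R_k=\{s:\mathcal K(s,S_T)\ge1/\bar\gamma\}$, with gain $\bar\gamma$.

Let $R_j$ have gain $\gamma$, and suppose that $\mathrm{hit}_{R_{j-1}}(s)\ge4(H+1)/\gamma$. We claim that $s\in R_j$. By (2), $\mathcal K(s,R_{j-1})\ge4/\gamma$, which settles the case $j=k$.

Otherwise $R_j$ is the $i$-th set of some round $t$. We have $f_{t,i-1}\ge1/2$ on $R_{j-1}$, so $\mathcal Kf_{t,i-1}(s)\ge2/\gamma_i$. If $i\le I$, the gate property gives $\psi_{t,i}(s)\ge1/2$. If $i=I+1$, the accuracy assumption gives $s\in S_t$. This proves the claim.

Now apply Lemma 4, with $c_j$ equal to the gain of $R_j$ divided by $\gamma_0$. Since $\Pr_\pi[R_0\mid x]>\epsilon$, we obtain $x\in R_k$.

**The decoder descends to $S_0$.** Put $\alpha=1/(128\bar\gamma)$, so that $\mathcal K(x,S_T)\ge2\alpha$. Since $\gamma_0\ge32$, all estimation errors are at most $1/64$. Each of the following steps fails with probability at most $e^{-N\alpha}\le\epsilon/k$.

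Suppose the step with head $(t,I+1)$ starts at a state $s$ with $\mathcal K(s,S_t)\ge2\alpha$. Unless the step fails, some draw lies in $S_t$, and hence so does the selected draw $s'$. Therefore $\mathcal Kf_{t,I}(s')\ge1/(2\gamma_{I+1})\ge2\alpha$.

Suppose the step with head $(t,i)$, where $i\le I$, starts with $\mathcal Kf_{t,i}(s)\ge2\alpha$. Each draw satisfies $f_{t,i}\ge\alpha>2^{-q}$ with probability at least $\alpha$. By (3), such a draw has $\psi_{t,i}>1/16$. Unless the step fails, the selected draw $s'$ thus has $\psi_{t,i}(s')\ge1/32$. The gate property gives $\mathcal Kf_{t,i-1}(s')\ge1/(64\gamma_i)\ge2\alpha$.

Since $\mathcal Kf_{t,0}=\mathcal K(\cdot,S_{t-1})$, these implications chain together and end with $\mathcal K(s,S_0)\ge2\alpha$. By (2), one of the final $N$ completions then lies in $S_0$, except with probability $e^{-N\alpha}$. A union bound over the $k$ steps completes the proof. ∎

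### B.2 Proof of Theorem 2(a)

**Chebyshev gates.** For an integer $g\ge1$, define

$$G(p)=1-\frac{\sin^2(g\vartheta)}{g^2\sin^2\vartheta},\qquad p=\sin^2\vartheta.$$

The numerator $\sin^2(g\vartheta)$ is a polynomial of degree $g$ in $p$ that vanishes at zero. So $G$ is a polynomial of degree at most $g-1$, with $G(0)=0$ and $0\le G\le1$. Lemma 6 gives $G(p)\le2g^2p$, and clearly $G(p)\ge1-1/(g^2p)$. Hence $G$ is a gate of gain $g^2$.

**Parameters.** Put $d=\min\{L,\log_2(1/\eta)\}$ and

$$n=\big\lfloor(L/d)^{1/\kappa}/\Phi^3\big\rfloor,\qquad g=\big\lfloor d^{1/(2\kappa)}/\Phi^3\big\rfloor.$$

Use $\kappa$ search gates of gain $n$, followed by $2\kappa$ Chebyshev gates of gain $g^2$. Omit the first group if $n<\Phi$, and omit the second if $g<\Phi$. Set

$$\gamma_{I+1}=\min\{W,1/\eta\}/\Phi^3,\qquad\bar\gamma=W/\Phi^3,\qquad q=\lceil\log_2W\rceil,\qquad N=\lfloor W/\Phi\rfloor.$$

We have $\Phi\ge800$, $k\le4\kappa(T+1)$ and $|\Lambda|\le2/\epsilon$. Each of $\gamma_0$, $q$ and $k/\epsilon$ is at most $\Phi$. It follows that all gains lie in $[\gamma_0,\bar\gamma]$ and that the last two conditions of (4) hold. The decoder makes at most $|\Lambda|kN(H+1)\le\Phi N\le W$ calls.

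**Total gain.** Whether or not it is omitted, the first group contributes at least $(L/d)/(2\Phi^4)^\kappa$ to $\prod_i(\gamma_i/\gamma_0)$. Likewise, the second group contributes at least $d^2/(2\Phi^4)^{4\kappa}$. The factor for $i=I+1$ is at least $\min\{W,1/\eta\}/\Phi^4$. The product is therefore at least $\Gamma/\Phi^{25\kappa}$. Since $\bar\gamma/\gamma_0\ge W/\Phi^4$, the first condition of (4) holds.

**Labels.** Section 3 gives labels for the search gates. For a Chebyshev gate, both $G$ and $\mathrm{Maj}\circ G$ are polynomials $\sum_ja_jp^j$ of degree at most $b=qg$ that map $[0,1]$ into itself. Let $Y_1,\dots,Y_b$ be independent unbiased estimates of $f_{t,i-1}$ at independent draws from $s$. Then $\sum_ja_jY_1\cdots Y_j$ is an unbiased estimate of the polynomial at $\mathcal Kf_{t,i-1}(s)$.

Let $b_i=qn$ for a search gate and $b_i=qg$ for a Chebyshev gate. A label for one head uses at most $2\prod_ib_i$ draws, and each draw costs at most $H+1$ calls. All heads together thus use at most $\Phi\prod_ib_i$ calls. When present, the two groups contribute at most $(L/d)/\Phi^2$ and $d/\Phi^4$ to this product. Hence $\prod_ib_i\le\max\{1,L/\Phi^2\}$, and the labeler makes at most $L$ calls.

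**Accuracy.** Without Chebyshev gates, the labels are bits and the error is at most $\eta$. With them, the labels must be rescaled.

Iterating Lemma 6 gives $|a_j|\le(2b^2)^j/j!$, and so $\sum_j|a_j|\le(6b^2)^b$. Inputs bounded in absolute value by $\rho'\ge1$ therefore give an output bounded by $(6b^2\rho')^b$. After $2\kappa$ gates, all labels are bounded by a number $\rho$ with

$$\log_2\rho\le2b^{2\kappa}\log_2(6b^2)\le2d/\Phi^3.$$

Map $[-\rho,\rho]$ affinely onto $[0,1]$ for the regression. On the original scale, the error is at most $2\rho\eta\le2^{-d/2}\le1/W$. Here we used $\eta\le2^{-d}$, and $d\ge\Phi^8$ whenever Chebyshev gates are present.

In both cases the error is at most $\max\{\eta,1/W\}\le1/(2\gamma_{I+1})$, so Lemma 1 applies. ∎

### B.3 Proof of Proposition 2

Take $I=1$ and $\gamma_1=\gamma_2=\bar\gamma=n=\lceil\gamma_0C^{1/(2T+1)}\rceil$. Take the smallest $q$ and $N$ that satisfy (4), and put $\eta=1/(2n)$. A label costs $L=O(qnH/\epsilon)$ calls and a response costs $O(kNH/\epsilon)$ calls, as claimed. There are $D=2|\Lambda|$ heads.

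Write $\mathrm{hit}(S)=\mathbb E_x\,\mathrm{hit}_S(x)$. Let $E_t$ be the set of states where some head of $\hat V_t$ misses its target by more than $\eta/2$. By Lemma 8, Chebyshev's inequality and (2), with probability at least $1-\delta_0$ we have, for all $t$,

$$\mathrm{hit}(E_t)\le\zeta:=\frac{1024(H+1)D\ln(2TD|\mathcal F|/\delta_0)}{\eta^2m}.$$

Define an $\eta$-accurate run $\tilde V$ recursively. Let $\tilde V_t=\hat V_t$ wherever $\hat V_t$ is within $\eta$ of the mean label computed with $\tilde V_{t-1}$. Elsewhere let $\tilde V_t$ equal that mean. Let $\Delta_t=\{\tilde V_t\ne\hat V_t\}$ and $\Delta_0=\emptyset$.

The labeler samples non-adaptively, and each state that it queries lies on a base completion of its input $s$. Replacing $\hat V_{t-1}$ by $\tilde V_{t-1}$ therefore changes its mean by at most $L\,\mathrm{hit}_{\Delta_{t-1}}(s)$. Hence

$$\Delta_t\subseteq E_t\cup\{s:\mathrm{hit}_{\Delta_{t-1}}(s)\ge\eta/(2L)\}.$$

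Stopping at the first visit to the second set gives $\mathrm{hit}(\Delta_t)\le\zeta+(2L/\eta)\,\mathrm{hit}(\Delta_{t-1})$. So $\mathrm{hit}(\Delta_t)\le2\zeta(2L/\eta)^{t-1}$.

At each reward level, the decoder queries the $t$-th function only within its first $2(T-t+1)$ steps. The candidates in these steps belong to a tree of draws with branching $N$, which can be sampled in advance. Each root-to-leaf path of this tree lies on a base completion of $x$. The decoders that use $\hat V$ and $\tilde V$ can thus be coupled to differ with probability at most

$$\sum_{t=1}^T|\Lambda|N^{2(T-t+1)}\mathrm{hit}(\Delta_t)\le2T|\Lambda|\,\zeta\max\{N^2,2L/\eta\}^T.$$

For the stated $m$, this is at most $\epsilon$. Applying Lemma 1 to $\tilde V$ completes the proof. ∎

## C Proofs of the Lower Bounds and the Hierarchy

### C.1 The Hard Instance

Put $\delta=1/(40W)$, and choose $M_0=2^{\ell_0}\in[40W,80W)$. We need a number $M=2^\ell$ and two laws $\mu_0,\mu_1$ on subsets $X\subseteq\{0,1\}^\ell$ with the following properties.

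**(P1)** $\mu_0(X\ne\emptyset)\le\delta$ and $\mu_1(|X|\ne1)\le\delta$.

**(P2)** Suppose a randomized algorithm with output in $[0,1]$ makes at most $L$ membership queries in total to independent sets, each with law $\mu_0$ or $\mu_1$. Its mean output changes by at most $\eta/2$ when all the laws are replaced by $\mu_0$.

We use three choices.

*Coarse choice.* Take $M\in[2L/\eta,4L/\eta)$. Let $\mu_0$ give the empty set and $\mu_1$ a uniform singleton. The execution in which all answers are negative queries a true element with probability at most $L/M$. This proves (P2).

*Fine choice.* Take $d=\min\{L,\lceil\log_2(L/\eta)\rceil\}$ and $M\in[440LWd,880LWd)$, and use the laws of Lemma 5. They satisfy (P1). For (P2), let hybrid $i$ draw the first $i$ distinct sets queried from $\mu_0$, and all others from their original laws. Adjacent hybrids differ in the law of at most one set, which receives at most $L$ queries. The total change is zero if $d=L$, and at most $L\cdot2\delta2^{-d}\le\eta/2$ otherwise.

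*Exact choice.* This is the fine choice with $d=L$. It does not depend on $\eta$.

**The base policy.** There is one prompt $x$. A response has the form

$$(b_{T+1},\ z_T,b_T,\ \dots,\ z_1,b_1).$$

The *addresses* $b_{T+1}\in\{0,1\}^{\ell_0}$ and $b_1,\dots,b_T\in\{0,1\}^\ell$ are generated one bit per action. Each *key* $z_j\in\{1,\dots,Z\}$ is a single action, where $Z$ is chosen below. The base policy is uniform at every step. Thus $H=\ell_0+T(\ell+1)$ and $2^H=M_0(2M)^T$.

A state ending with $z_j$ is a *block of level $j$*. The prompt is the only block of level $T+1$. A state ending with the last bit of $b_j$ is a *junction of level $j-1$*.

**The random reward.** Each block $w$ has a *table* $X_w$, which is a set of addresses. The junction $[w,b]$ has *sign* $\mathbf 1\{b\in X_w\}$. The tables are drawn from the top down. The table of the prompt is a uniform singleton. Below a junction of sign $\sigma$, the $Z$ child blocks receive independent tables with law $\mu_\sigma$. Complete states are junctions of level zero, and their reward is their sign.

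### C.2 Each Round Exposes One Level

Fix a $(T,L,W)$-scheme with $D$ heads.

**Lemma 2.** *There are functions $\hat V_1,\dots,\hat V_T$, determined by the tables, such that:*

*(a) $\hat V_t(s)$ depends only on $s$ and on the tables of the blocks $w\preceq s$ of level at most $t$.*

*(b) For all sufficiently large $Z$, with a threshold independent of the scheme, they form an $\eta$-accurate run with probability at least $3/4$.*

*Proof.* Suppose that $\hat V_1,\dots,\hat V_{t-1}$ are defined and satisfy (a). The answers to the calls of $\mathcal L_t$ then involve only tables of level at most $t$.

Define $\hat V_t(s)$ as the mean output of $\mathcal L_t(s)$ in the following *reference experiment*. Keep the tables of the blocks $w\preceq s$ of level at most $t$. Draw all other level-$t$ tables independently from $\mu_0$. Draw the remaining lower tables by the usual rule. This definition satisfies (a).

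Let $\bar V_t(s)$ be the actual mean label, given all the tables. We compare it with $\hat V_t(s)$ one head at a time.

**Bias.** Condition on the tables of all blocks $w\preceq s$, and on all tables of level greater than $t$. The remaining level-$t$ tables are then independent, each with law $\mu_0$ or $\mu_1$.

Generate the lower tables only when a call needs them. By (a), answering a query at a state $u$ needs at most one entry of a level-$t$ table. That entry is the sign of the level-$(t-1)$ junction on the path to $u$, if there is one. So the whole experiment is a randomized algorithm that makes at most $L$ membership queries to the remaining level-$t$ tables.

Replacing the laws of these tables by $\mu_0$ gives the reference experiment. Apply (P2), and then average over the higher tables off the path of $s$. This gives

$$\big|\mathbb E[\bar V_t(s)\mid(X_w)_{w\preceq s}]-\hat V_t(s)\big|\le\eta/2.$$

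**Fluctuation.** Now condition only on $(X_w)_{w\preceq s}$. For each block $w\not\preceq s$ whose parent block is a prefix of $s$, form a group consisting of $X_w$ and all the tables below it. These groups are independent, they contain all the remaining tables, and there are at most $2^HZ$ of them.

By (a), changing the group of $w$ affects the labeler only after it has generated $w$. To do so it must sample one particular key, which has probability at most $L/Z$. By Lemma 7, the probability that $\bar V_t(s)$ deviates from its conditional mean by more than $\eta/2$ is at most

$$2\exp\big(-\eta^2Z/(2^{H+1}L^2)\big).$$

A union bound over $T$ rounds, $D$ heads and at most $2^{H+1}Z^T$ states proves (b). ∎

**Lemma 3.** *With the functions of Lemma 2, the decoder's expected reward, averaged over the tables, is at most $1/20$.*

*Proof.* Call the construction *null* if the table of the prompt is empty. The true construction is obtained from the null one by choosing a uniform address $b^*$, giving $[x,b^*]$ sign one, and redrawing the tables below it. By Lemma 2(a), the decoder behaves identically in both unless it generates $[x,b^*]$. Its null execution is independent of $b^*$, so this has probability at most $W/M_0\le1/40$.

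In the null construction, a reward of one requires generating a block that has a nonempty table and whose parent junction has sign zero. Reveal each table when its block is first generated. By Lemma 2(a), no earlier answer depends on that table. So by (P1), each of the at most $W$ new blocks is of the required kind with conditional probability at most $\delta$. This contributes at most $W\delta=1/40$. ∎

The two lemmas have the following consequence.

**($\star$)** *If an event $\mathcal E$ on the tables has probability at least $3/4$, then the scheme has guaranteed reward at most $0.1$ on some instance in $\mathcal E$.*

Indeed, with probability at least $1/2$, the event $\mathcal E$ holds and the run is $\eta$-accurate. Conditioned on this, the mean reward is at most $1/10$.

### C.3 Proof of Theorem 2(b)

If $\eta\ge1/W$, use the coarse choice, for which $2M\le8\Gamma$. If $\eta<1/W$, use the fine choice. In that case $L\le W^\kappa$ gives $d\le3\kappa\min\{L,\log_2(1/\eta)\}$, and so $2M\le5280\kappa\Gamma$. In both cases $2^H\le C$.

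Let $\mathcal E$ be the event that, at every sign-one junction of positive level, at least half of the keys lead to singleton tables. By (P1) and Lemma 7, a given junction violates this with probability at most $2e^{-Z/8}$. Hence $\Pr[\mathcal E]\ge3/4$ for large $Z$.

On $\mathcal E$, consider the policy that spells out the unique address in the current table, and at each junction chooses uniformly among the keys with singleton tables. At states that it never reaches, let it equal $\pi_{\rm base}$. Its one-step density ratios are at most two, and its reward is always one. So $J^*(2,C)=1$, and ($\star$) completes the proof. ∎

### C.4 Proof of Theorem 1

Use the exact choice with $L=W$. Then $M\in[440W^3,880W^3)$, which gives the stated bound on $H$. The condition $W\ge\max\{4,T^2\}$ gives $H\le14W$ and $U\le10\sqrt W$. In particular, $TU\delta\le1/4$. Set

$$\beta^{-1}=2M\ln(80HU),\qquad A=1+H/\beta,\qquad\eta_0=\frac1{40HA^{T+1}}.$$

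Since $\log A=O(\log M)$ and $(T+1)\log_2M\le2H$, we have $\eta_0=2^{-O(H)}$.

**IRO in an ideal process.** The *type* of a junction is its level and sign. The type of any other state is the level and table of its last block, together with its partial address. In the ideal process, every key sampled at a junction of sign $\sigma$ receives a fresh table from $\mu_\sigma$. Run IRO on this process with exact values. Call the policies $\pi_t^\circ$, and let $V^\circ_{t+1}$ be the value function of $\pi^\circ_t$. These depend only on types.

*Stage $j$* consists of the actions that produce $z_j$ and $b_j$, where stage $T+1$ has no key. A state is *live* if some element of its table extends its partial address, and *dead* otherwise. For a junction, live means sign one. We prove the following by induction on $t=0,\dots,T+1$.

- **(A$_t$)** In stages $j>t$, the policy $\pi_t^\circ$ equals the base policy.
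- **(B$_t$)** In stages $j\le t$, it moves from a live state to a live state with probability at least $1-1/(40H)$.

The case $t=0$ is immediate. Assume both statements for all indices up to some $t\le T$, and consider $V^\circ_{t+1}$.

At each level $j\le t$, a live junction has value at least $39/40$, by (B$_t$). A dead junction has value at most $TU\delta\le1/4$, because some candidate key at a dead junction must receive a nonempty table. The gap is at least $1/2$. This has three consequences.

1. In each stage $j\le t+1$, the value of a state produced in that stage is a convex combination of the two junction values at level $j-1$. A dead state has the smaller of the two. So live states are worth at least as much as dead ones.
2. In stage $t+1$, the policy is uniform by (A$_t$). A live state produced in that stage therefore reaches a live junction with probability at least $1/M$, since $M\ge M_0$. Its value exceeds that of every dead state of the stage by at least $1/(2M)$.
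3. If $t<T$, the value of a level-$(t+1)$ junction of sign $\sigma$ is an affine function of $\mathbb E_{\mu_\sigma}|X|/M$. This is the mean of a one-query test, so by Lemma 5 it does not depend on $\sigma$. Hence $V^\circ_{t+1}$ is constant on all states produced in stages $j>t+1$.

The corresponding facts hold for each earlier value function. Fact 3 now gives (A$_{t+1}$).

In a stage $j\le t+1$, the functions $V^\circ_{t'}$ with $t'<j$ are constant. The function $V_j^\circ$ favors live states by at least $1/(2M)$, and the later functions favor them weakly. From a live state, each candidate is live with probability at least $1/2$. So the probability of selecting a dead candidate is at most

$$2^{-U}+Ue^{-1/(2M\beta)}\le1/(40H).$$

This proves (B$_{t+1}$). The prompt is live, so $\pi^\circ_{T+1}$ has reward at least $39/40$.

**Transfer to the actual instance.** At a junction $u$ of positive level, draw $U$ actual keys and select one using the ideal scores of $\pi_t^\circ$. Consider the expected value of $V^\circ_{t+1}$ at the selected block. Let $\mathcal E$ be the event that this expectation is within $\eta$ of $V^\circ_{t+1}(u)$ for every such $u$ and every $0\le t\le T+1$.

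Given the sign of $u$, the expectation is a function of $Z$ independent tables, with bounded differences $U/Z$. Its mean is within $U^2/Z$ of $V^\circ_{t+1}(u)$, since the two processes agree when the candidate keys are distinct. By Lemma 7 and a union bound, $\Pr[\mathcal E]\ge3/4$ for large $Z$.

Let the family of rewards be those arising from $\mathcal E$. Part (ii) follows from ($\star$). All the requirements on $Z$ are met with $\log Z=O(H+\log(1/\eta)+\log\log(4D))$.

For part (i), fix an instance in $\mathcal E$ and an $\eta$-accurate run of IRO. Put $e_t=\sum_{t'\le t}\|\hat V_{t'}-V^\circ_{t'}\|_\infty$, so that $e_0=0$. Changing each logit by at most $\Delta$ changes a softmax distribution by at most $\Delta$ in total variation. Away from junctions, the actual and ideal base transitions coincide. Backward induction over the $H$ steps therefore gives

$$\|V^{\hat\pi_t}-V^\circ_{t+1}\|_\infty\le H(\eta+e_t/\beta).$$

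Thus $e_{t+1}\le Ae_t+(H+1)\eta$, and so $He_t/\beta=(A-1)e_t\le(H+1)\eta A^t$. It follows that

$$J(\hat\pi_{T+1})\ge\tfrac{39}{40}-3H\eta A^{T+1}\ge0.9.\qquad∎$$

## D Proof of Proposition 1

Fix a prompt.

**(a)** Let $n(s)$ be the expected number of samples drawn at $s$. Then $\sum_sn(s)\le n$ and $\pi([s,a])\le n(s)\pi_{\rm base}(a|s)$. Call $s$ *costly* if $n(s)>(n/\epsilon)\pi(s)$. The policy $\pi$ visits a costly state with probability at most $\epsilon$. At every other state that it visits, $\pi(a|s)\le(n/\epsilon)\pi_{\rm base}(a|s)$. Follow $\pi$ until the first costly state, and follow $\pi_{\rm base}$ from then on and at all unreachable states. This policy lies in $\Pi(n/\epsilon,C)$ and loses at most $\epsilon$.

**(b)** On input $s=[x,a_{1:h}]$, choose $(i_1,\dots,i_h)$ uniformly from $\{1,\dots,n\}^h$, and simulate the decoder from $x$. If call $i_j$ requests a sample at $[x,a_{1:j-1}]$, answer it with $a_j$. This is allowed because the labeler holds all prefixes of $s$. Output $(1,r(Y))$ if $s\preceq Y$ and each $[x,a_{1:j}]$ was first generated by call $i_j$. Otherwise output $(0,0)$.

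The possible tuples of first-generation times partition the event $\{s\preceq Y\}$. Forcing the $h$ answers divides the probability of each part by $\pi_{\rm base}(s)$. The mean label is therefore $(\tau,\tau V(s))$, where $\tau=\pi(s)/(n^h\pi_{\rm base}(s))$.

Given an $\eta$-accurate estimate $(u_1,u_2)$, let $\hat V(s)$ minimize $|u_1v-u_2|$ over $v\in[0,1]$. Taking $v=V(s)$ shows that the minimum is at most $2\eta$. Hence $\tau|\hat V(s)-V(s)|\le4\eta$. Multiply by $n^h\pi_{\rm base}(s)$ and sum over $|s|=h$. ∎

## E Auxiliary Lemmas

**Lemma 4 (Segmentation).** *Let $\pi\in\Pi(B,C)$, and let $c_1,\dots,c_k\ge1$ satisfy $\prod_jc_j\ge C$. Let $R_0,\dots,R_k$ be sets of states, where $R_0$ contains only complete states. Suppose that $\mathrm{hit}_{R_{j-1}}(s)\ge\epsilon/(kBc_j)$ implies $s\in R_j$. If $x\notin R_k$, then $\Pr_\pi[R_0\mid x]\le\epsilon$.*

*Proof.* Let $s_0=x,s_1,\dots,s_H$ be generated by $\pi$, and put $\omega_h=\pi(s_h)/\pi_{\rm base}(s_h)\le C$. Set $h_k=0$. For $j=k,\dots,1$, let $h_{j-1}$ be the first $h\ge h_j$ with $\omega_h>c_j\omega_{h_j}$, or $H$ if there is none. If $h_0<H$, then $\omega_{h_0}>\prod_jc_j\ge C$, which is impossible. So $h_0=H$.

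One step multiplies $\omega$ by at most $B$, so $\omega_{h_{j-1}}\le Bc_j\omega_{h_j}$. Given $s_{h_j}=s\notin R_j$, a change of measure up to the stopping time $h_{j-1}$ yields

$$\Pr_\pi[s_{h_{j-1}}\in R_{j-1}\mid s_{h_j}=s]\le Bc_j\,\mathrm{hit}_{R_{j-1}}(s)\le\epsilon/k.$$

A trajectory that starts outside $R_k$ and ends in $R_0$ makes such a transition for some $j$. A union bound completes the proof. ∎

**Lemma 5 (Hiding a singleton).** *Let $1\le d\le L\le M$ be integers, and let $\delta\ge11Ld/M$. There are laws $\mu_0,\mu_1$ on subsets of an $M$-element set that satisfy (P1) and the following. For every randomized test $f$ with values in $[0,1]$ that makes at most $L$ adaptive membership queries,*

$$|\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f|\le2\delta\,2^{-d}.$$

*If $d=L$, the difference is zero.*

*Proof.* Put $a=d/(11L)$. Consider the polynomials of degree at most $d$, with the supremum norm on $[0,a]$. By Lemma 6, the functional $Q\mapsto Q'(0)$ has norm at most $22Ld$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\nu$ on $[0,a]$ of total variation at most $22Ld$. Taking $Q=1$ shows that the positive and negative parts $\nu^\pm$ have the same mass $c\le11Ld$.

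Let $\mathrm{Ber}_p$ be the law that includes each element independently with probability $p$. Let $\mathsf S$ be the law of a uniform singleton, and $\mathsf E$ the point mass at the empty set. Define

$$\mu_1=\frac{M\,\mathsf S+\int\mathrm{Ber}_p\,d\nu^-(p)}{M+c},\qquad\mu_0=\frac{M\,\mathsf E+\int\mathrm{Ber}_p\,d\nu^+(p)}{M+c}.$$

Since $c/(M+c)\le\delta$, (P1) holds.

By averaging and padding, assume that $f$ is deterministic and makes exactly $L$ distinct queries. Put $P(p)=\mathbb E_{\mathrm{Ber}_p}f$. Expanding over subsets gives $P'(0)=M(\mathbb E_{\mathsf S}f-f(\emptyset))$. Therefore

$$(M+c)(\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f)=P'(0)-\int P\,d\nu=-\int(P-Q)\,d\nu,$$

where $Q$ is the truncation of $P$ to degree $d$.

Expanding instead over the answers to the queries gives

$$P(p)=\sum_{v\in\{0,1\}^L}f_v\,p^{|v|}(1-p)^{L-|v|},\qquad f_v\in[0,1].$$

So $\deg P\le L$, and $P=Q$ when $d=L$. In general, the coefficient of $p^j$ in $P$ is bounded in absolute value by that in $(1+2p)^L$, which is at most $(2eL/j)^j$. For $j>d$ and $p\le a$, the $j$-th term is therefore at most $(2e/11)^j\le2^{-j}$ in absolute value. Hence $|P-Q|\le2^{-d}$ on $[0,a]$, and the difference of means is at most $2c\,2^{-d}/(M+c)\le2\delta\,2^{-d}$. ∎

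## F Technical Lemmas

The following standard results are used without proof.

**Lemma 6 (Markov's polynomial inequality).** *If $Q$ is a polynomial of degree at most $d$, then $\max_{[0,a]}|Q'|\le(2d^2/a)\max_{[0,a]}|Q|$.*

**Lemma 7 (Bounded differences; McDiarmid, 1989).** *Let $F$ be a function of $n$ independent variables. If changing one variable changes $F$ by at most $c$, then $\Pr[|F-\mathbb EF|>u]\le2\exp(-2u^2/(nc^2))$.*

**Lemma 8 (Least squares; Song et al., 2023, as restated by Zhang et al., 2025).** *Let $\mathcal F$ be a finite class of $[0,1]$-valued functions that contains the regression function. Given $m$ independent, identically distributed examples with labels in $[0,1]$, the least-squares estimate is within mean squared distance $256\ln(2|\mathcal F|/\delta_0)/m$ of the regression function, with probability at least $1-\delta_0$.*
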